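# The Communication Cost of Outpacing Coupled-Improvement Policy Iteration in Linear-Quadratic Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate stabilizability limit, the coupled-improvement policy iteration (CI-PI) of Handwerker et al. contracts at a rate $O(\kappa)$, where $\kappa$ is the stability margin. This paper asks how far any algorithm can improve on this rate when the dynamics are public, the cost weights are private, and the players broadcast in a fixed number $k$ of rounds. We assume a small margin, an irreducible critical closed loop and independent noise channels. For almost all such systems with $N\ge2$ single-input players and $n\ge(N+1)^3$ states, we prove two results on randomized protocols. First, let the players send as many linear measurements of their weights per round as in CI-PI. Then the optimal worst-case error has order $\kappa^{k+1}$, attained by CI-PI, for $k\le\max\{N/2,\,N-4N^{2/3}\}$, and it is zero for $k\ge N$. Second, with arbitrary messages, an error $\kappa\rho^k$ costs $kNn\log_2(1/\rho)$ bits for $\rho\ge\kappa$, up to a doubly logarithmic term. To the same precision, every halving of $\rho$ below $\kappa$ adds a surcharge of between $\max\{1/8,\,1-4/\sqrt N\}N^2n$ and $N^2n$ bits.

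**Keywords:** Stochastic differential game · Policy iteration · Feedback Nash equilibrium · Multiplicative noise · Communication complexity

## 1. Introduction

In a linear-quadratic (LQ) stochastic differential game, several players steer one linear system whose noise may grow with the state and the inputs. The feedback Nash equilibria solve coupled Riccati equations that contain the cost weights of all players [2]. A player often knows only its own weights. An equilibrium must then be found by exchanging messages, and both the number of exchanges and their size matter.

Policy iteration [3] and policy gradient methods [4] organize this exchange around repeated evaluations of a common gain profile. Handwerker et al. [1] recently proposed policy iteration with coupled improvement (CI-PI), in which each player reports one block row of a linear system. Under nondegeneracy conditions on the slowest closed-loop mode, they show that its local rate is $O(\kappa)$, where $\kappa$ is the mean-square stability margin. Iterated best response, by contrast, can diverge at arbitrarily small margins. Their analysis leaves open whether memory, secant updates, randomization or better messages could give a rate such as $\kappa^2$ at a similar cost.

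Known lower bounds do not settle this question. Those for finite games [5] and Lipschitz fixed points [6] use exponentially large private inputs. Those for linear systems count total bits [7,8] or matrix–vector products [9,10] for adversarial matrices. In an LQ game with given dynamics, the private data enter only through fixed Lyapunov equations. We are not aware of a published trade-off between rounds and communication for such games.

In this paper, we show that the rate $\kappa$ is a barrier, and we bound the cost of crossing it. We consider a fixed number $k$ of broadcast rounds and a small margin. The system must have an irreducible critical closed loop and independent noise channels (Assumption 1), and the lower bounds need a rank condition (Definition 2). Our contributions are:

1. A lower bound for protocols that exchange linear measurements of the weights. Below an explicit number of measurements, none improves on the error $O(\kappa^{k+1})$ of CI-PI by more than a constant factor.
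2. Upper and lower bounds for arbitrary bit messages. To leading order, a rate $\rho\ge\kappa$ per round costs only the bits needed to write down the result. A faster rate carries a surcharge of order $\log(\kappa/\rho)$.
3. A proof of the rank condition for almost all admissible systems with $N$ single-input players and $n\ge(N+1)^3$ states. For these systems, the measurement threshold and the surcharge are asymptotically exact as $N\to\infty$.

Several ingredients come from earlier work. The splitting of the values along the critical mode is that of [1]. The rank condition is a relative of Abelson's mixed-Hessian condition [11], and the need for Jacobian information in equilibrium computation goes back to [12]. The round-by-round argument is in the spirit of pointer chasing [13]. The upper bound for bits combines differential encoding [14] with a quantized preconditioner [15].

**Notation:** $\mathbb S^n$ is the space of symmetric matrices with $\langle X,Y\rangle:=\operatorname{tr}(XY)$. The norm $\|\cdot\|$ is the Frobenius norm, or the induced norm for linear maps. $[Z]_i$ is the block row of $Z$ that belongs to player $i$. Logarithms have base two, $x^+:=\max\{x,0\}$, and $\log^+x:=(\log x)^+$.

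## 2. Problem Formulation

The players $i\in\mathcal I:=\{1,\dots,N\}$, $N\ge2$, have inputs $u_i\in\mathbb R^{m_i}$, stacked in $u\in\mathbb R^m$. At noise level $s$, the state $x\in\mathbb R^n$ and the costs are given by

$$dx=(Ax+Bu)\,dt+s\,(Cx+Du)\,dW,\qquad J_i=\mathbb E\int_0^\infty \bigl(x^\top Q_ix+u^\top R_iu\bigr)\,dt.$$

Here $W$ is a scalar Brownian motion, $B=[B_1\cdots B_N]$, $D=[D_1\cdots D_N]$ and $R_i=\operatorname{blkdiag}(R_{i1},\dots,R_{iN})$. The weights $\theta_i:=(Q_i,R_i)$ satisfy $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$.

For a feedback $u=-Kx$, let $A_K:=A-BK$, $C_K:=C-DK$ and

$$\mathcal L_K(Z):=A_K^\top Z+ZA_K+s^2C_K^\top ZC_K,\qquad \beta_K(Z):=B^\top Z+s^2D^\top ZC_K.$$

Expanding gives

$$\mathcal L_{K+\Delta}(Z)=\mathcal L_K(Z)-\Delta^\top\beta_K(Z)-\beta_K(Z)^\top\Delta+s^2\Delta^\top D^\top ZD\Delta.\tag{1}$$

The margin of $K$ is $\kappa(K):=-\max\operatorname{Re}\operatorname{spec}\mathcal L_K$. The mean-square stabilizing profiles form the set $\mathcal K=\{K:\kappa(K)>0\}$ [16]. For $K\in\mathcal K$, the value matrix of player $i$ is $P_i(K):=-\mathcal L_K^{-1}(S_i(K))$, where $S_i(K):=Q_i+K^\top R_iK$. An equilibrium is a profile in $\mathcal K$ at which no player can lower its cost, for any initial state, by a stabilizing change of its own gain.

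**Proposition 1 (Equilibrium conditions [2, Lemma 2]).** *A profile $K\in\mathcal K$ is an equilibrium if and only if*

$$g_i(K):=\bigl[R_iK-\beta_K(P_i(K))\bigr]_i=0\qquad\text{for all }i\in\mathcal I.$$

Stacking these residuals in $g(K)$, the step of CI-PI [1] reads

$$K^+=K-H(K)^{-1}g(K),\qquad H_{ij}(K):=\delta_{ij}R_{ii}+s^2D_i^\top P_i(K)D_j.\tag{2}$$

We scale the noise so that stabilizability is lost at $s=1$.

**Assumption 1 (Regular stabilizability limit).** There are $\bar K$ and $X\succ0$ such that $\mathcal L_{\bar K}(X)=0$ and $\beta_{\bar K}(X)=0$ at $s=1$. The matrix $M:=D^\top XD$ is positive definite. The matrices $\bar A:=A_{\bar K}$ and $\bar C:=C_{\bar K}\ne0$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

At $s=1$, (1) gives $\mathcal L_K(X)\succeq0$ for all $K$, so no profile is stabilizing. Section 3 shows that $\kappa:=\kappa(\bar K)$ is positive and of order $1-s$ for $s$ slightly below one. The game then has a unique equilibrium $K^\star$, with margin $\kappa+O(\kappa^2)$, and lies in the regime of [1, Thm. 1].

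The system and $s$ are public. Only player $i$ knows $\theta_i$, which lies in a public compact set $\Theta_i$ of admissible weights. We require $\Theta_i$ to contain $(Q_i,R_i^0)$ for all $Q_i$ near $Q_i^0$, where $(Q_i^0,R_i^0)$ are fixed reference weights.

**Definition 1 (Protocol).** In each of $k$ rounds, all players simultaneously broadcast a message. A message is a measurable function of the sender's weights, the earlier messages and shared random coins. The output $\widehat K$ is a measurable function of the messages and coins. The protocol has *accuracy* $\varepsilon$ if, for all weights, $\|\widehat K-K^\star\|\le\varepsilon$ with probability at least $1/2$.

- In a *linear protocol of size $\ell$*, each player sends at most $\ell$ real numbers in total. Each is a linear functional of its weights, chosen from the earlier messages and the coins.
- In a *bit protocol*, the messages are arbitrary words of prefix-free codes. If player $i$ sends at most $b_i$ bits in total, the *cost* is $\sum_ib_i$.

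For fixed $K$, the matrix $P_i(K)$ is linear in $\theta_i$. Hence CI-PI is a linear protocol with $m_i(n+m)$ numbers from player $i$ per round. Simultaneous policy iteration, policy gradient steps, and any acceleration built from their reports are linear protocols as well. Bit protocols cover arbitrary messages of finite length, including rounded best responses. Computation is free in both classes.

**Problem 1.** Under Assumption 1 and for small $\kappa$, determine how much communication a $k$-round protocol needs to be more accurate than $k$ steps of CI-PI.

Below, $c$ denotes a positive constant that may change from line to line. It and the constants in $O(\cdot)$ may depend on the system, the sets $\Theta_i$ and $k$. They do not depend on $\kappa$, the accuracy, the actual weights or the protocol. "Small $\kappa$" means $0<\kappa\le\bar\kappa$, with $\bar\kappa$ independent of $k$.

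## 3. Normal Form at Small Margin

This section rewrites the equilibrium conditions as a fixed-point problem in which the players interact at order $\kappa$. Section 3.1 introduces public coordinates, Section 3.2 derives the normal form, and Section 3.3 states the rank condition.

### 3.1 Critical Mode and Public Coordinates

We write $\mathcal L$ and $\beta$ for $\mathcal L_{\bar K}$ and $\beta_{\bar K}$ at $s=1$.

**Lemma 1 (Critical eigenvalue).** *Zero is the spectral abscissa of $\mathcal L$ and an algebraically simple eigenvalue. The kernel of the adjoint $\mathcal L^*$ contains a matrix $Y\succ0$ with $\langle Y,X\rangle=1$.*

*Proof.* The semigroup $e^{t\mathcal L}$ preserves positive semidefiniteness and fixes $X\succ0$, so it is bounded. Hence zero is the spectral abscissa and is semisimple.

Let $Z\succeq0$, $\mathcal L(Z)=0$ and $Zx=0$. Then $x^\top\mathcal L(Z)x=0$ gives $Z\bar Cx=0$, and $\mathcal L(Z)x=0$ gives $Z\bar Ax=0$. By Assumption 1, $Z=0$ or $Z\succ0$. Any element of $\ker\mathcal L$ becomes positive semidefinite and singular after adding a suitable multiple of $X$. Thus $X$ spans the kernel.

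The adjoint has a positive semidefinite eigenvector for its spectral abscissa [16, Thm. 3.2.3]. The same argument for $\bar A^\top$ and $\bar C^\top$ shows that it is positive definite. ∎

For $(K,s)$ near $(\bar K,1)$, this eigenvalue continues analytically, with eigenvectors $X_K,Y_K\succ0$ of $\mathcal L_K$ and $\mathcal L_K^*$. It equals $-\kappa(K)$ because $X_K\succ0$. We normalize $\langle Y,X_K\rangle=\langle Y_K,X_K\rangle=1$. Let $\mathcal R_K$ be the linear map that vanishes on $X_K$ and inverts $\mathcal L_K$ on $Y_K^\perp$. It is analytic in $(K,s)$, and $\mathcal R$ denotes its value at $(\bar K,1)$. As in [1], for $K\in\mathcal K$,

$$\mathcal L_K^{-1}(Z)=-\frac{\langle Y_K,Z\rangle}{\kappa(K)}X_K+\mathcal R_K(Z).\tag{3}$$

Let $\psi(K):=\beta_K(X_K)$. Differentiate $\mathcal L_K(X_K)=-\kappa(K)X_K$ at $(\bar K,1)$, use (1), and pair with $Y$. This gives

$$\partial_K\kappa=0,\quad \partial_KX_K=0,\quad \partial_K\psi[\Delta]=-M\Delta,\quad \partial_s\kappa=-2\langle Y,\bar C^\top X\bar C\rangle<0.\tag{4}$$

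We may therefore use $\kappa=\kappa(\bar K)$ in place of $s$ as an analytic parameter.

**Lemma 2 (Public coordinates).** *As $\kappa\downarrow0$, the set $\mathcal K$ shrinks to $\bar K$. Let $\mathcal Z\subset\mathbb R^{m\times n}$ be a closed ball. For small $\kappa$ and $z\in\mathcal Z$, the equation $\psi(K)=\kappa(K)z$ has a unique solution $\mathsf K(z)$ in a fixed neighborhood of $\bar K$. This solution is analytic in $(z,\kappa)$, and*

$$\mathsf K(z)=\bar K+O(\kappa),\quad \kappa(\mathsf K(z))=\kappa+O(\kappa^2),\quad \partial_z\mathsf K[v]=-\kappa M^{-1}v+O(\kappa^2\|v\|).\tag{5}$$

*Proof.* Let $K=\bar K+\Delta$ lie on a small sphere around $\bar K$. At $s=1$, (1) gives

$$-\kappa(K)\langle Y_K,X\rangle=\langle Y_K,\Delta^\top M\Delta\rangle>0.$$

The sphere thus misses $\mathcal K$ for small $\kappa$. The set $\mathcal K$ is connected, being a continuous image of the solution set of a linear matrix inequality [17]. Since it contains $\bar K$, it lies inside the sphere.

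At $\kappa=0$, the equation is solved by $\bar K$ for every $z$, and its derivative in $K$ is $-M$ by (4). The implicit function theorem applies uniformly on $\mathcal Z$ and gives the first estimate. The second follows from $\partial_K\kappa=O(\kappa)$ between $\bar K$ and $\mathsf K(z)$. The third follows by differentiating the equation in $z$. ∎

In particular, $\|\mathsf K(z)-\mathsf K(z')\|$ lies between two constant multiples of $\kappa\|z-z'\|$.

### 3.2 Reduction to Weak Coupling

For player $i$, let $\gamma_i:=\langle Y_{\bar K},S_i(\bar K)\rangle>0$, $\Pi_i:=-\mathcal R_{\bar K}(S_i(\bar K))$ and

$$\mu_i:=\frac{\beta_{\bar K}(\Pi_i)-R_i\bar K}{\gamma_i}\in\mathbb R^{m\times n},\qquad \Sigma_i:=\frac{R_i+s^2D^\top\Pi_iD}{\gamma_i}\in\mathbb S^m.\tag{6}$$

The pair $\xi_i:=(\mu_i,\Sigma_i)$ has $n_\xi:=mn+m(m+1)/2$ entries. Choose $\bar\xi$ with $\|\xi_i\|\le\bar\xi-1$ for all players, all weights and all small $\kappa$. Let $\mathcal Z$ be the ball of radius $N(\bar\xi+4)$ around zero.

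**Proposition 2 (Normal form).** *For small $\kappa$, the game has exactly one equilibrium. It is $K^\star=\mathsf K(z^\star)$, where $z^\star$ is the unique solution in $\mathcal Z$ of*

$$[z]_i=F_i(z,\xi_i):=-[\mu_i]_i+\kappa\,G_i(z,\xi_i),\qquad i\in\mathcal I.\tag{7}$$

*The maps $G_i$ are public. They are analytic in $(z,\xi_i,\kappa)$ for $z\in\mathcal Z$ and $\|\xi_i\|\le\bar\xi$, including at $\kappa=0$. There, $\partial_zG_i[v]$ equals*

$$w_i[v]:=\bigl[\beta(\mathcal R(V))+\langle Y,V\rangle\mu_i-\Sigma_iM^{-1}v\bigr]_i,\qquad V:=v^\top M^{-1}\mu_i+\mu_i^\top M^{-1}v.\tag{8}$$

*Proof.* (Residuals) Let $K=\bar K+\Delta$ and

$$T_i:=X_{\bar K}-\Delta^\top\mu_i-\mu_i^\top\Delta+\Delta^\top\Sigma_i\Delta.$$

By definition, $S_i(\bar K)+\mathcal L_{\bar K}(\Pi_i)=\gamma_iX_{\bar K}$. With (1), this gives $S_i(K)+\mathcal L_K(\Pi_i)=\gamma_iT_i$. For $K\in\mathcal K$, (3) yields

$$P_i(K)=\frac{\gamma_i\langle Y_K,T_i\rangle}{\kappa(K)}X_K+\Pi_i-\gamma_i\mathcal R_K(T_i).\tag{9}$$

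Since $R_iK-\beta_K(\Pi_i)=\gamma_i(\Sigma_i\Delta-\mu_i)$, we obtain

$$g_i(K)=\gamma_i\langle Y_K,T_i\rangle\Bigl(f_i(K,\xi_i)-\frac{[\psi(K)]_i}{\kappa(K)}\Bigr),\qquad f_i:=\frac{[\Sigma_i\Delta-\mu_i+\beta_K(\mathcal R_K(T_i))]_i}{\langle Y_K,T_i\rangle}.\tag{10}$$

At $K=\bar K$, we have $\langle Y_K,T_i\rangle=1$ and $f_i=-[\mu_i]_i$. Hence $f_i$ is analytic near $(\bar K,1)$. By (5), $F_i(z,\xi_i):=f_i(\mathsf K(z),\xi_i)$ has the form (7).

(Fixed points) For small $\kappa$, the stacked map $F$ sends $\mathcal Z$ into itself and has Lipschitz constant $O(\kappa)\le1/2$. By (5), (10) and Proposition 1, its fixed point gives an equilibrium.

Conversely, any equilibrium $K$ is near $\bar K$ by Lemma 2. By (10), $z:=\psi(K)/\kappa(K)$ has the block rows $f_i(K,\xi_i)$ and therefore lies in $\mathcal Z$. Thus $K=\mathsf K(z)$, and $z$ solves (7).

(Derivative) At $s=1$, (4) gives $T_i=X_K-V'+O(\|\Delta\|^2)$ with $V':=\Delta^\top\mu_i+\mu_i^\top\Delta$. Hence, at $\bar K$,

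$$\partial_Kf_i[\Delta]=\bigl[\Sigma_i\Delta-\beta(\mathcal R(V'))-\langle Y,V'\rangle\mu_i\bigr]_i.$$

The chain rule and (5) give (8). ∎

The next statement is a finite-step form of [1, Thm. 1(ii)].

**Proposition 3 (Accuracy of CI-PI).** *For small $\kappa$, $k$ steps of CI-PI from the public profile $\mathsf K(0)$ have accuracy $O(\kappa^{k+1})$.*

*Proof.* Let $K=\mathsf K(z)$ with $z\in\mathcal Z$. By (9), block row $i$ of $H$ is $\gamma_i\langle Y_K,T_i\rangle\kappa^{-1}[M+O(\kappa)]_i$. By (10),

$$H^{-1}g=\kappa\bigl(M^{-1}+O(\kappa)\bigr)\bigl(F(z)-z\bigr).$$

Since $F(z)-z^\star=O(\kappa\|z-z^\star\|)$, (2) and (5) give $K^+-K^\star=O(\kappa^2\|z-z^\star\|)$. Hence $z^+:=\psi(K^+)/\kappa(K^+)$ satisfies $z^+-z^\star=O(\kappa\|z-z^\star\|)$. In particular, $z^+\in\mathcal Z$ and $K^+=\mathsf K(z^+)$. Iterating and using (5) proves the claim. ∎

### 3.3 Rank Condition

A lower bound requires that a player's reaction to the others depends on its private data. The following condition counts these dependencies.

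**Definition 2 (Coupling rank).** Let $r\ge1$ and $0\le h\le N-2$ be integers. The game has *coupling rank $r$ with $h$ exceptions* if the following holds. For any nonzero $v_1,\dots,v_N\in\mathbb R^{m\times n}$, with $v_j$ supported in block row $j$, there are

- sets $I_j\subseteq\mathcal I\setminus\{j\}$ with $|I_j|\ge N-1-h$, and
- for $i\in I_j$, maps $\pi_{ij}$ that select $r$ entries of an $m_i\times n$ matrix,

such that for every $i$ the map

$$Q_i\mapsto\Bigl([\mu_i]_i,\ \bigl(\pi_{ij}w_i[v_j]\bigr)_{j:\,i\in I_j}\Bigr),\tag{11}$$

taken at $s=1$ and $R_i=R_i^0$, has a surjective derivative at $Q_i^0$.

## 4. Rounds and Communication

This section solves Problem 1 under the rank condition. The lower bounds rest on one mechanism. Unless a player discloses how it reacts to the others, their uncertainty in one round passes into its own in the next, reduced only by a factor of order $\kappa$. Section 4.1 supplies the tools. Sections 4.2 and 4.3 treat linear and bit protocols.

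### 4.1 Resampling

For the lower bounds, we fix $R_i=R_i^0$, identify $\theta_i$ with $Q_i$, and shrink $\Theta_i$ to a small closed ball around $Q_i^0$. We write $F_i(z,\theta_i)$, $G_i(z,\theta_i)$ and $z(\theta):=z^\star$. Let the $\theta_i$ be independent and uniformly distributed.

Given a protocol of accuracy $\varepsilon$, we fix its coins so that it succeeds on a set $\mathcal S$ with $\mathbb P(\theta\in\mathcal S)\ge1/2$. Let $\hat z\in\mathcal Z$ minimize $\|\mathsf K(\hat z)-\widehat K\|$. By (5),

$$\|\hat z-z(\theta)\|\le c\,\varepsilon/\kappa\qquad\text{for }\theta\in\mathcal S.\tag{12}$$

Let $\tau_t$ be the transcript of the first $t$ rounds. By induction on $t$, the $\theta_i$ are conditionally independent given $\tau_t$. The conditional law of $\theta_i$ depends only on $\tau_{t-1}$ and the message of player $i$ in round $t$.

A *$t$-pair* $\omega=(\theta,\theta')$ consists of $\theta$ and a conditionally independent copy $\theta'$ given $\tau_t$. We measure the remaining uncertainty due to player $i$ by

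$$d_i(\omega):=\|z(\theta_i',\theta_{-i})-z(\theta)\|.$$

Since $F$ has Lipschitz constant at most $1/2$ in $z$, (7) gives

$$\|F_i(y,\theta_i')-[y]_i\|\le2\,\|y-z(\theta_i',\theta_{-i})\|\qquad\text{for all }y\in\mathcal Z.\tag{13}$$

For $y=z(\theta)$, this becomes

$$\|F_i(z(\theta),\theta_i')-F_i(z(\theta),\theta_i)\|\le2d_i(\omega).\tag{14}$$

For $t\ge1$, the components $\omega_i=(\theta_i,\theta_i')$ of a $t$-pair are conditionally independent given $\tau_{t-1}$. Let $\tilde\omega=(\tilde\theta,\tilde\theta')$ be a conditionally independent copy of $\omega$ given $\tau_{t-1}$, and let $\omega^j:=(\tilde\omega_j,\omega_{-j})$. Then $(\theta,\tilde\theta)$ is a $(t-1)$-pair. Given $(\theta,\tilde\theta)$, the law of $\theta_i'$ is still its conditional law given $\tau_t$.

The next lemma is a standard consequence of Hölder's inequality; compare [18].

**Lemma 3 (Simultaneous resampling).** *Let $\omega=(\omega_1,\dots,\omega_N)$ have conditionally independent components given $\tau$. Let $\tilde\omega$ be a conditionally independent copy and $\omega^j:=(\tilde\omega_j,\omega_{-j})$. Every measurable set $\mathcal B$ satisfies*

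$$\mathbb P(\omega,\omega^1,\dots,\omega^N\in\mathcal B)\ge\mathbb P(\omega\in\mathcal B)^{N+1}.$$

*Proof.* Let $\phi_j:=\mathbb P(\omega\in\mathcal B\mid\tau,\omega_{-j})$, which is almost surely positive on $\mathcal B$. The left-hand side equals $\mathbb E[1_{\mathcal B}\prod_j\phi_j]$, and $\mathbb E[1_{\mathcal B}/\phi_j]\le1$. The product of these $N+1$ integrands is $1_{\mathcal B}$. Apply Hölder's inequality to their $(N+1)$-th roots. ∎

**Lemma 4 (Difference quotients).** *Let Definition 2 hold, and let the balls $\Theta_i$ and $\kappa$ be small. Each pair $(\theta,\tilde\theta)$ measurably determines sets $I_j$ as in Definition 2 and smooth maps $\Psi_{ij}:\Theta_i\to\mathbb R^r$, $i\in I_j$, with the following properties.*

*(i) For $i\in I_j$,*

$$\kappa\,d_j(\theta,\tilde\theta)\,\|\Psi_{ij}(\theta_i')-\Psi_{ij}(\theta_i)\|\le2d_i(\omega)+2d_i(\omega^j).$$

*(ii) Fix $i$ and $y\in\mathcal Z$. Let $\Phi$ consist of $F_i(y,\cdot)$ and any subfamily of the maps $\Psi_{ij}$. There is a subspace $U\subseteq\mathbb S^n$, whose dimension is the number of scalar components of $\Phi$, such that*

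$$\|\Phi(\vartheta)-\Phi(\vartheta')\|\ge\sigma\|\vartheta-\vartheta'\|\qquad\text{for }\vartheta,\vartheta'\in\Theta_i,\ \vartheta-\vartheta'\in U.$$

*Here $\sigma>0$ is a constant. Moreover, $\operatorname{vol}\Phi^{-1}(\mathcal V)\le c\operatorname{vol}\mathcal V$ for every Borel set $\mathcal V$.*

*Proof.* For unit directions $v_1,\dots,v_N$, choose the sets and selections in Definition 2 that maximize the smallest singular value of the $N$ derivatives of (11). There are finitely many choices, so this maximum is continuous in the directions. By compactness, it is at least some $2\sigma>0$.

Let $z:=z(\theta)$, $z^j:=z(\tilde\theta_j,\theta_{-j})$ and $d_j:=\|z^j-z\|$. By (7), $[z^j-z]_i=O(\kappa d_j)$ for $i\ne j$. Hence $(z^j-z)/d_j$ is within $O(\kappa)$ of its normalized $j$-th block, which we take as $v_j$. Define

$$\Psi_{ij}:=\pi_{ij}\bigl(G_i(z^j,\cdot)-G_i(z,\cdot)\bigr)/d_j.$$

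If $d_j=0$, take a fixed $v_j$ and $\Psi_{ij}:=\pi_{ij}w_i[v_j]$. The term $[\mu_i]_i$ cancels in $F_i(z^j,\cdot)-F_i(z,\cdot)$. Thus (14) for $\omega$ and $\omega^j$ gives (i).

By Proposition 2, $F_i(y,\cdot)$ and $\Psi_{ij}$ are within $O(\kappa)$, in the $C^1$ norm, of $-[\mu_i]_i$ and $\pi_{ij}w_i[v_j]$ at $s=1$. For small balls and small $\kappa$, the derivative of $\Phi$ is therefore everywhere within $\sigma$ of one surjective map $L$ with singular values at least $2\sigma$. Take $U:=(\ker L)^\perp$ and integrate along segments. The volume bound follows by changing variables on each translate of $U$ and applying Fubini's theorem. ∎

By (14) and the volume bound, a $0$-pair satisfies

$$\mathbb P\bigl(d_i(\omega)\le\delta\mid\theta\bigr)\le c\,\delta\qquad\text{for all }\delta>0.\tag{15}$$

### 4.2 Linear Protocols

**Theorem 1 (Linear protocols).** *Let Assumption 1 hold and let $\kappa$ be small.*

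*(i) Let the game have coupling rank $r$ with $h$ exceptions, and let $a\in\{h+1,\dots,N\}$. If*

$$\ell<n+r\Bigl((N-a+1)\Bigl(1-\frac ha\Bigr)-1\Bigr),\tag{16}$$

*then every linear $k$-round protocol of size $\ell$ and accuracy $\varepsilon$ satisfies $\varepsilon\ge c\,\kappa^{k+1}$. For $h=0$ and $a=1$, condition (16) reads $\ell<n+(N-1)r$.*

*(ii) A linear protocol of size $n_\xi+1$ finds $K^\star$ exactly. Its measurements may be spread over the rounds in any way.*

*Proof.* For (ii), player $i$ sends $\gamma_i$ and $\gamma_i\xi_i$, which are linear in $\theta_i$. By Proposition 2, these determine $K^\star$.

For (i), let $\eta\in(0,1)$ and $\delta_t:=\eta^{t+1}\kappa^t$. Call player $i$ *settled* in a $t$-pair if $d_i\le\delta_t$. Let $p_t$ be the probability that at least $a$ players are settled. By (15), $p_0\le c\eta$. We claim that

$$(2^{-N}p_t)^{N+1}\le p_{t-1}+c\sqrt\eta,\qquad t=1,\dots,k.\tag{17}$$

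(Selecting a player) There is a set $\mathcal I'$ of $a$ players such that the set $\mathcal B$ of $t$-pairs in which all of them are settled has probability at least $2^{-N}p_t$. By Lemma 3, the event $\mathcal A:=\{\omega,\omega^1,\dots,\omega^N\in\mathcal B\}$ has probability at least the left-hand side of (17).

Outside an event of probability $p_{t-1}$, we can pick $N-a+1$ indices $j$ with $d_j(\theta,\tilde\theta)>\delta_{t-1}$. Each satisfies $|I_j\cap\mathcal I'|\ge a-h-1_{\{j\in\mathcal I'\}}$. Hence some $i\in\mathcal I'$ lies in at least $(N-a+1)(1-h/a)-1$ of these sets $I_j$.

Form $\Phi$ from $F_i(z(\theta),\cdot)$ and the corresponding maps $\Psi_{ij}$. These choices depend only on $(\theta,\tilde\theta)$. By (16), $\Phi$ has more than $\ell$ components. On $\mathcal A$, (14) and Lemma 4(i) give

$$\|\Phi(\theta_i')-\Phi(\theta_i)\|\le c\eta.\tag{18}$$

(Probability of (18)) Given $(\theta,\tilde\theta)$, the matrix $\theta_i'$ is uniform on the intersection of $\Theta_i$ with an affine subspace through $\theta_i$ of codimension at most $\ell$. This intersection is a ball of radius at least $\operatorname{dist}(\theta_i,\partial\Theta_i)$.

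Since $\dim U>\ell$ in Lemma 4(ii), the subspace contains a direction from $U$. On each line in this direction, the solutions of (18) have diameter at most $c\eta$. Hence (18) has conditional probability at most $c\eta/\operatorname{dist}(\theta_i,\partial\Theta_i)$. The probability that some player is within $\sqrt\eta$ of the boundary of its ball is at most $c\sqrt\eta$. This proves (17).

(Conclusion) By (17), we can fix $\eta$, independently of $\kappa$ and of the protocol, so that $p_k<2^{-N-1}$. Now apply Lemma 3 to $\theta$, $\tau_k$ and $\mathcal S$. With probability at least $2^{-N-1}$, the profile $\theta$ and all profiles $(\theta_i',\theta_{-i})$ of a $k$-pair lie in $\mathcal S$. They share one transcript, so (12) gives $d_i\le c\varepsilon/\kappa$ for all $i$. Since $p_k<2^{-N-1}$, this forces $c\varepsilon/\kappa>\delta_k$. ∎

### 4.3 Bit Protocols

Before any message is sent, $K^\star$ is known up to $O(\kappa)$. We therefore call $\rho$ the *rate* of a $k$-round protocol of accuracy $\kappa\rho^k$. Let $\mathsf b_k(\rho)$ be the least cost of a bit protocol with this accuracy.

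**Theorem 2 (Bit protocols).** *Let Assumption 1 hold, and let the game have coupling rank $r$ with $h$ exceptions. Set*

$$\underline\alpha:=\begin{cases}N(N-1)\,r,&h=0,\\(N-1-h)^2\,r,&h\ge1,\end{cases}\qquad\overline\alpha:=Nn_\xi-mn.$$

*For small $\kappa$, every $k\ge1$ and all $0<\rho\le1/2$,*

$$\underline\alpha\log^+\frac\kappa\rho-c\log\log\frac4\rho\ \le\ \mathsf b_k(\rho)-kmn\log\frac1\rho\ \le\ \overline\alpha\log^+\frac\kappa\rho+c.\tag{19}$$

*The upper bound is attained by a deterministic protocol and does not need the rank condition.*

*Proof.* (Upper bound) Here the $\Theta_i$ are the original compact sets. Let $\eta:=\min\{1,\rho/\kappa\}$. In round one, player $i$ announces $\hat\xi_i$ within $\eta$ of $\xi_i$, with the block $[\mu_i]_i$ accurate to $\rho$. This takes

$$m_in\log(1/\rho)+(n_\xi-m_in)\log(1/\eta)+O(1)$$

bits. By (7), the model error $\mathcal E_i:=F_i(\cdot,\xi_i)-F_i(\cdot,\hat\xi_i)$ is at most $\rho+c\kappa\eta=O(\rho)$ in norm. Its Lipschitz constant is at most $c\kappa\eta=O(\rho)$.

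Set $y^1:=0$, and let $z^t$ be the fixed point of the public contraction $F(\cdot,\hat\xi)+y^t$. In round $t\ge2$, player $i$ announces $[y^t]_i$ within $\rho^t$ of $\mathcal E_i(z^{t-1})$. Since $\|[y^t]_i\|\le3$, the contraction maps $\mathcal Z$ into itself.

We have $\|z^t-z^\star\|\le2\|y^t-\mathcal E(z^\star)\|$, and induction gives $y^t-\mathcal E(z^\star)=O(\rho^t)$. Thus $\mathcal E_i(z^{t-1})$ lies in a public ball of radius $O(\rho^{t-1})$ around $[y^{t-1}]_i$. Round $t$ therefore takes $m_in\log(1/\rho)+O(1)$ bits from player $i$. The output $\mathsf K(z^k)$ has error $O(\kappa\rho^k)$. Dividing $\rho$ by a constant costs $O(1)$ further bits and gives the upper bound.

(Levels of precision) For the lower bound, take a protocol of accuracy $\kappa\rho^k$ and use the setting of Section 4.1. Let $E:=\lceil k\log(1/\rho)\rceil$ and $\lambda:=\log(1/\kappa)$. Choose a constant $\Lambda\ge\operatorname{diam}\mathcal Z$ such that the error in (12) is at most $\Lambda2^{-E-1}$. Define

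$$p:=\tfrac14(E+1)^{-N(k+1)},\qquad q_k:=\frac1{4N(k+1)},\qquad q_{t-1}:=\frac{(p\,q_t^N)^{N+1}}{2N}.$$

All these numbers are at least $(E+1)^{-c}$. For $\theta\in\mathcal S$ and $0\le t\le k$, let $e_{i,t}(\theta)$ be the largest $e\in\{0,\dots,E\}$ such that a $t$-pair satisfies

$$\mathbb P\bigl((\theta_i',\theta_{-i})\in\mathcal S,\ d_i(\omega)\le\Lambda2^{-e}\ \big|\ \theta\bigr)\ge q_t.\tag{20}$$

For $e=0$, the left-hand side is $\mathbb P(\mathcal S\mid\theta_{-i},\tau_t)$. Hence $e_{i,t}$ is undefined on a subset of $\mathcal S$ of probability at most $q_t$. Together, these subsets have probability at most $1/4$. By the pigeonhole principle, there is a set $\mathcal G\subseteq\mathcal S$ of probability at least $p$ on which all $e_{i,t}$ are defined and constant.

Two successful profiles with the same full transcript have solutions within $\Lambda2^{-E}$ of each other. This and (15) give

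$$e_{i,k}=E,\qquad e_{i,0}\le c\log(E+1).\tag{21}$$

(One round) Fix $t\in\{1,\dots,k\}$ and let

$$x_{ij}:=e_{i,t}-e_{j,t-1}-\lambda.$$

Let $\mathcal B$ be the set of $t$-pairs with $\theta\in\mathcal G$ for which the event in (20) holds for every $i$ with $e=e_{i,t}$. The $\theta_i'$ are independent given $\theta$, so $\mathcal B$ has probability at least $pq_t^N$. By Lemma 3, all of $\omega,\omega^1,\dots,\omega^N$ lie in $\mathcal B$ with probability at least $2Nq_{t-1}$.

On this event, $(\tilde\theta_j,\theta_{-j})\in\mathcal S$ for all $j$. For each $j$ with $e_{j,t-1}<E$, we remove the part on which

$$d_j(\theta,\tilde\theta)\le\Lambda2^{-e_{j,t-1}-1}.$$

By the maximality of $e_{j,t-1}$, this part has probability at most $q_{t-1}$. We then fix the most likely value of $(I_1,\dots,I_N)$ on the remainder. This leaves an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge2^{-N^2}q_{t-1}$.

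If $x_{ij}>0$, then $e_{j,t-1}<E$. On $\mathcal A$, Lemma 4(i) therefore gives

$$\|\Psi_{ij}(\theta_i')-\Psi_{ij}(\theta_i)\|\le8\cdot2^{-x_{ij}}\qquad\text{whenever }i\in I_j,\ x_{ij}>0.\tag{22}$$

(Counting transcripts) Fix $i$, and condition on a value of $(\theta,\tilde\theta)$ that produces the fixed sets $I_j$. Then $\theta_i'$ is uniform on the cell

$$\mathcal C:=\{\vartheta\in\Theta_i:\tau_t(\vartheta,\theta_{-i})=\tau_t(\theta)\}.$$

Let $T(\mathcal C)$ be the number of full transcripts $\tau_k(\vartheta,\theta_{-i})$ with $\vartheta\in\mathcal C$. Consider one of them, with output $\hat z$. If $(\theta_i',\theta_{-i})\in\mathcal S$ produces it, then (13) gives

$$\|F_i(\hat z,\theta_i')-[\hat z]_i\|\le\Lambda2^{-E}.$$

By Lemma 4(ii), the matrices $\theta_i'$ that satisfy this bound and (22) have volume at most $c\,2^{-y_i}$, where

$$y_i:=m_inE+r\sum_{j:\,i\in I_j}x_{ij}^+.$$

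Hence $\mathbb P(\mathcal A\mid\theta,\tilde\theta)\le c\,2^{-y_i}\,T(\mathcal C)/\operatorname{vol}\mathcal C$. The right-hand side depends only on $\theta$. For fixed $\theta_{-i}$, the cells partition $\Theta_i$, and at most $2^{b_i}$ full transcripts occur. Averaging over $\theta$ gives $\mathbb P(\mathcal A)\le c\,2^{b_i-y_i}$. Taking logarithms and summing over $i$ yields

$$\sum_ib_i\ge mnE+r\sum_j\sum_{i\in I_j}x_{ij}^+-c\log(E+1).\tag{23}$$

(Averaging over the rounds) If $h=0$, the double sum is at least

$$(N-1)\sum_i(e_{i,t}-e_{i,t-1})-N(N-1)\lambda.$$

If $h\ge1$, let $N':=N-1-h$, and let $\bar e_t$ be the sum of the $N'$ smallest numbers $e_{i,t}$. Keep the $N'$ indices $j$ with the smallest $e_{j,t-1}$, and keep $N'$ elements of each $I_j$. The double sum is then at least

$$N'(\bar e_t-\bar e_{t-1})-N'^2\lambda.$$

In both cases, the average of (23) over $t=1,\dots,k$ telescopes. By (21),

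$$\sum_ib_i\ge mnE+\underline\alpha\,(E/k-\lambda)-c\log(E+1).$$

Here $E/k-\lambda\ge\log(\kappa/\rho)$. By (23), the bound also holds without its middle term. This proves (19). ∎

**Remark 1 (The rate of CI-PI as a threshold).** Fix $k$ and $L>0$, and ask for accuracy $\kappa^{L+1}$ as $\kappa\to0$. By (19), the least cost divided by $\log(1/\kappa)$ lies asymptotically between

$$mnL+\underline\alpha\,(L/k-1)^+\qquad\text{and}\qquad mnL+\overline\alpha\,(L/k-1)^+.$$

The minimum $mnL$ is thus attained if and only if $k\ge L$. This is also the number of steps after which Proposition 3 guarantees accuracy $O(\kappa^{L+1})$ for CI-PI. The statement includes two-player games and arbitrarily large $L$.

## 5. Examples

This section shows that the rank condition is typical and evaluates both theorems. Every system that satisfies Assumption 1 can be written as

$$\bar A=X^{-1}\bigl(\Omega-\tfrac12\bar C^\top X\bar C\bigr),\quad B=-X^{-1}\bar C^\top XD,\quad A=\bar A+B\bar K,\quad C=\bar C+D\bar K,$$

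with $\Omega^\top=-\Omega$. The admissible parameters $(X,\Omega,\bar C,D,\bar K)$ form an open subset of a vector space. "Almost all systems" means all admissible parameters outside a proper algebraic subset.

**Proposition 4 (Generic coupling rank).** *Let $m_i=1$ for all $i$, let $n\ge(N+1)^3$, and fix any reference weights. Almost all systems have coupling rank*

$$r_h:=n-\Bigl\lceil\frac n{\max\{2,h+1\}}\Bigr\rceil-\frac{N(N+3)}2$$

*with $h$ exceptions, for every $h\in\{0,\dots,N-2\}$. For every $M\succ0$, some system with $D^\top XD=M$ has these ranks.*

*Proof.* (Reduction to one example) The projection $\mathcal P(Z):=\langle Y,Z\rangle X$ equals $\operatorname{adj}\mathcal L/\operatorname{tr}\operatorname{adj}\mathcal L$, and $\mathcal R=(\mathcal L+\mathcal P)^{-1}-\mathcal P$. Hence the derivatives of (11) are rational in the parameters, without poles at admissible ones. Their blocks are linear in the respective $v_j$.

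Now allow complex parameters and directions. Failure of the condition at $(v_1,\dots,v_N)$ is expressed by vanishing minors. Off the poles, it defines a Zariski closed subset of the product of the parameter space and $N$ projective spaces. Its projection to the parameters is closed, because projective varieties are complete [19]. It therefore suffices to construct, for each $M$, one system that satisfies the condition for all complex directions.

(Construction) Let $\bar K:=0$ and $\bar A:=-\operatorname{diag}(1,\dots,n)$. Take $B$ with full column rank and no zero entry. A further generic restriction on $B$ is made in the last step. By controllability, the equation

$$\bar AX^{-1}+X^{-1}\bar A+BM^{-1}B^\top=0$$

defines $X\succ0$. Take $D$ with $D^\top XD=M$, and let $\bar C:=-DM^{-1}B^\top X$. Then $\mathcal L(X)=0$ and $\beta(X)=0$.

No column of $B^\top X$ vanishes, since $XBM^{-1}B^\top X=-\bar AX-X\bar A$ has a positive diagonal. For generic $D$ on the connected analytic manifold $\{D:D^\top XD=M\}$, the matrix $\bar C$ thus has no zero entry and $[B\ D]$ has full column rank. The invariant subspaces of $\bar A$ are coordinate subspaces, so Assumption 1 holds. The feature we need is

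$$D^\top ZD=0\quad\Longrightarrow\quad\mathcal L(Z)=\bar AZ+Z\bar A,\quad\beta(Z)=B^\top Z.\tag{24}$$

(Variations) Fix $i$, and consider $\delta Q_i=-\gamma_i\mathcal L(\Pi)$ with $\Pi$ symmetric and $D^\top\Pi D=0$. By (6) and (24),

$$\delta\gamma_i=0,\qquad\delta\mu_i=B^\top\Pi,\qquad\delta\Sigma_i=-\langle Y,\Pi\rangle M.$$

The last variation does not affect $w_i[v_j]$ for $j\ne i$, because $[v_j]_i=0$. Since $[B\ D]$ has full column rank, every $\delta\mu_i$ with $\delta\mu_iB$ symmetric arises in this way. In particular, the row $[\delta\mu_i]_i$ can be prescribed arbitrarily.

It remains to reach the other components of (11) while keeping $[\delta\mu_i]_i=0$. Choose rows $\nu_j$, $j\ne i$, with $\nu_jB=0$. Since $M_{ii}>0$, a linear combination $\nu_i$ of them completes a matrix $\nu$ with $[M\nu]_i=0$. Take $\delta\mu_i:=M\nu$. Identify $v_j$ with its nonzero row, and define $Z_j$ by

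$$\bar AZ_j+Z_j\bar A=v_j^\top\nu_j+\nu_j^\top v_j.\tag{25}$$

The right-hand side is the variation of $V$ in (8). If we also require $D^\top Z_jD=0$, it equals $\mathcal L(Z_j)$. Then (8) and (24) give

$$\delta w_i[v_j]=B_i^\top Z_j.$$

We have imposed at most $N+N(N+1)/2$ linear conditions on each $\nu_j$, and these rows vary independently. Let $k_{ij}$ be the dimension of the kernel of the unrestricted map $\nu_j\mapsto B_i^\top Z_j$. Suitable selections $\pi_{ij}$ then make the derivative of (11) surjective, provided that

$$r\le n-k_{ij}-N(N+3)/2\qquad\text{whenever }i\in I_j.\tag{26}$$

(Kernels) Let

$$p(\zeta):=v_j\operatorname{adj}(\zeta I-\bar A)B_i,\qquad q(\zeta):=\nu_j\operatorname{adj}(\zeta I-\bar A)B_i.$$

The map $\nu_j\mapsto q$ is a bijection onto the polynomials of degree below $n$, and $p\ne0$. Suppose that $B_i^\top Z_j=0$. Multiply (25) by $B_i^\top(-\zeta I-\bar A)^{-1}$ on the left and by $(\zeta I-\bar A)^{-1}B_i$ on the right. Its left-hand side vanishes, so

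$$p(-\zeta)q(\zeta)+p(\zeta)q(-\zeta)=0.$$

This is the symmetric polynomial equation known from spectral factorization [20].

Write $p=p_0p_1$, where $p_1:=\gcd(p(\zeta),p(-\zeta))$ is even or odd. The polynomials $p_0(\zeta)$ and $p_0(-\zeta)$ are coprime. Hence $q=p_0q_1$, where $q_1$ has the parity opposite to $p_1$ and degree at most $\delta(p):=n-1-\deg p_0$. It follows that

$$k_{ij}\le\lfloor\delta(p)/2\rfloor+1\le\lceil n/2\rceil.\tag{27}$$

With (26), this proves the case $h=0$.

(Exceptions) Let $h\ge1$ and $l:=\lceil n/(h+1)\rceil$. Fix $v_j\ne0$. As $B_i$ ranges over $\mathbb C^n$, the polynomial $p$ ranges linearly over all polynomials of degree below $n$ that vanish at $-b$ for each index $b$ with $(v_j)_b=0$.

The number $\delta(p)$ counts each missing leading coefficient once, each root at zero once, and each pair of nonzero roots $\pm\zeta$ of $p_1$ twice. Each of these removes one degree of freedom from $p$. For a pair, this holds because the prescribed roots are negative, so at least one member is a free root that is now determined by its partner. Thus $\{B_i:\delta(p)\ge2l\}$ has codimension at least $l$.

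Consider the pairs of a projective direction $v_j$ and a matrix $B$ for which $\delta(p)\ge2l$ for at least $h+1$ columns of $B$. They form a constructible set of dimension at most

$$(n-1)+nN-(h+1)l<nN.$$

We can therefore choose a real $B$ outside the projections of these sets, for all $h$. For this $B$ and every $v_j$, all but at most $h$ players have $\delta(p)<2l$, and hence $k_{ij}\le l$ by (27). Let $I_j$ consist of these players other than $j$. Then (26) holds with $r=r_h$. ∎

Since $M$ is arbitrary, the examples include orthogonal noise channels as well as channels for which iterated best response diverges [1, Cor. 1].

**Corollary 1 (Thresholds).** *Let $m_i=1$ for all $i$ and $n\ge(N+1)^3$. For almost all systems satisfying Assumption 1 and small $\kappa$, the following holds.*

*(a) Consider linear protocols with the bandwidth of CI-PI, that is, $n+N$ numbers per player and round. For*

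$$1\le k\le\max\{N/2,\ N-4N^{2/3}\},$$

*their optimal accuracy has order $\kappa^{k+1}$, and CI-PI attains this order. For $k\ge N$, their optimal accuracy is zero.*

*(b) The bounds (19) hold with*

$$\max\{1/8,\ 1-4/\sqrt N\}\,N^2n\le\underline\alpha\le\overline\alpha\le N^2n.$$

*Proof.* The assumption on $n$ gives $r_0\ge n/4$ and, for $h\ge1$, $r_h\ge n\bigl(1-\frac1{h+1}-\frac1N\bigr)$.

(Statement (a)) Proposition 3 gives the upper bound. For $h=0$ and $a=1$, the right-hand side of (16) is at least

$$\tfrac12(N+1)n-\tfrac12(N-1)(N^2+3N+1)>\tfrac12N(n+N).$$

This covers $k\le N/2$. The second range is empty unless $N>64$. In that case, take $h=\lceil N^{1/3}\rceil-1$ and $a=\lceil N^{2/3}\rceil$. The right-hand side of (16) is then at least

$$r_hN(1-N^{-1/3})^2\ge n(N-3N^{2/3}-1)\ge(k+1)n>k(n+N).$$

For $k\ge N$, Theorem 1(ii) applies because $n_\xi+1\le N(n+N)$.

(Statement (b)) We have $\overline\alpha=N(N-1)n+N^2(N+1)/2\le N^2n$. The choice $h=0$ gives $\underline\alpha\ge N^2n/8$. For $N>16$, the choice $h=\lceil\sqrt N\rceil-1$ gives

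$$\underline\alpha\ge(1-N^{-1/2}-N^{-1})^3N^2n\ge(1-4/\sqrt N)N^2n.\qquad∎$$

## 6. Conclusion

This paper identified the rate of CI-PI as a communication threshold near a regular stabilizability limit. Under a rank condition, no linear protocol with sufficiently few measurements improves on its order of accuracy. With arbitrary messages, rates down to $\kappa$ cost essentially only the description of the result, and faster rates carry a surcharge.

For almost all admissible systems with scalar inputs and $n\ge(N+1)^3$, both statements are asymptotically exact in the number of players. CI-PI has optimal order among linear protocols of its bandwidth for $(1-o(1))N$ rounds, and each halving of the rate below $\kappa$ costs $(1-o(1))N^2n$ extra bits.

The results leave open the exact thresholds for fixed $N$ and the rank condition for vector inputs or fewer states. Our constants also deteriorate quickly with $k$, so the bounds concern a fixed number of rounds.
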